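# On the Existence of Inferential Sequences for Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inferential sequence attaches to an estimator a non-negative unbiased estimator of its variance, a non-negative unbiased estimator of the variance of the latter, and so on without end. De Miranda and Morettin constructed such sequences for linear wavelet estimators of an intensity. We ask which other estimators have one, when the data are a single trajectory of a Poisson process on a bounded interval, the intensity is bounded and unknown, and no auxiliary randomization is used. We prove that an estimator growing at most polynomially in the number of points can have one only if it is a finite sum of U-statistics. If the exponent of growth is less than two, a sequence exists if and only if the estimator is affine. This excludes wavelet thresholding, at fixed levels or at multiples of the estimated standard deviations, unless the thresholding has no effect. For sums of U-statistics of order $d\ge1$ with bounded kernels that do have a sequence, and intensities bounded away from zero, the $2^m$-th root of the $m$-th variance has exact order $(2^m/m)^{d-1}$. This root governs the length of the $m$-th sure inference interval.

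**Keywords.** Inferential sequence, Poisson processes, sure inference, threshold, U-statistics, unbiased estimation, wavelets.

## 1. Introduction

This article concerns the scope of the sure inference analysis of de Miranda and Morettin (2006, 2011). That analysis starts from an estimator $X$ and an *inferential sequence* for it: non-negative statistics $\hat V_1,\hat V_2,\dots$, each unbiased for the variance of its predecessor. Repeated use of Chebyshev's inequality then gives, for each $m$, an interval of guaranteed coverage in which the only unknown is the $m$-th variance. For non-internally correlated point processes, Poisson processes among them, those authors showed that the empirical wavelet coefficient $\int\psi\,dN$ has the sequence $\hat V_n=\int\psi^{2^n}dN$. We ask whether linearity is only a convenience here, or whether it is forced.

The closest earlier results we know concern the first term of such a sequence. Chen (2015) studies when the variance of one observation from a natural exponential family has an unbiased estimator. Wang and Lindsay (2014) treat the unbiased variance estimator of a U-statistic, which can be negative. Jacob and Thiery (2015) give general obstructions to non-negative unbiased estimation. Expansions of a single variance in iterated differences appear in Houdré and Pérez-Abreu (1995), Last and Penrose (2011) and Bousquet and Houdré (2019). We know of no necessary condition drawn from the whole sequence.

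We show that the whole sequence is very restrictive. In the Poisson model, without auxiliary randomization, a statistic of polynomial growth that has an inferential sequence is a finite sum of U-statistics. It is affine if its exponent of growth is below two. No smoothness or particular form is assumed, so the result applies to every rule that shrinks finitely many empirical wavelet coefficients. No fixed finite number of terms gives this conclusion, and it fails under any growth bound that exceeds all polynomials. We also show that, at an intensity bounded away from zero, the sure intervals of every non-affine statistic expand to the whole line as $m\to\infty$. This needs no growth assumption.

The method is as follows. For a function of finitely many counts, the successive variances extend to entire functions of the Poisson means. The mean of a square obeys a slightly better bound in the complex domain than the square of a mean. The identity that defines the variance lets us collect this gain again and again, until Liouville's theorem applies. Ramsey's theorem then reduces an arbitrary statistic to this case.

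The article is organized in this way. Section 2 gives the background. Section 3 treats finitely many counts, and Section 4 proves the main theorem. Threshold estimators are the subject of Section 5, and the length of the sure intervals that of Section 6. Section 7 gives examples showing the role of the hypotheses, and Section 8 contains some final remarks.

## 2. Background

### 2.1. Notation

Let $I=[0,T]$ and $\mathbb N=\{0,1,\dots\}$. Let $\mathcal P$ be the set of bounded measurable functions $p:I\to\mathbb R_+$, and write $\|p\|=\int_Ip$. We observe a Poisson process $N$ with unknown intensity $p\in\mathcal P$. We identify $N$ with its set of points, whose number is $|N|$.

A *statistic* is a real function $F$ of the finite subsets of $I$ that is Borel on the $k$-point sets for each $k$. Thus it involves neither $p$ nor any randomization. "Almost everywhere" (a.e.) means at the empty set and, for each $k\ge1$, at Lebesgue almost every $k$-tuple. We have

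$$E_pF=e^{-\|p\|}\langle F\rangle_p,\qquad \langle F\rangle_p=\sum_{k\ge0}\frac1{k!}\int_{I^k}F(\{t_1,\dots,t_k\})\prod_{i=1}^kp(t_i)\,dt. \tag{1}$$

If $(F*G)(S)=\sum_{A\subset S}F(A)G(S\setminus A)$, then $\langle F*G\rangle_p=\langle F\rangle_p\langle G\rangle_p$ for integrable $F$ and $G$.

The *kernel* of $F$ is $\tilde F(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}F(B)$, so that $F(S)=\sum_{A\subset S}\tilde F(A)$.

**Definition 2.1.** *The **order** of $F$ is the least $d\in\mathbb N\cup\{\infty\}$ such that $\tilde F=0$ a.e. on sets of more than $d$ points. We call $F$ **polynomial** if its order is finite and $\tilde F$ is essentially bounded. We call it **affine** if it is polynomial of order at most one.*

Polynomial statistics are the finite sums of Poisson U-statistics with bounded kernels, constants included; see Reitzner and Schulte (2013). For them $E_pF=\langle\tilde F\rangle_p$. Affine statistics are those equal a.e. to $a+\int\varphi\,dN$ with $\varphi$ bounded.

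### 2.2. Inferential sequences

The following is Definition 3.2 of de Miranda and Morettin (2006), required for every value of the unknown intensity. We allow variances to vanish.

**Definition 2.2.** *A statistic $X$ **has an inferential sequence** if there are statistics $\hat V_0=X$ and $\hat V_1,\hat V_2,\ldots\ge0$, all square integrable under every $p\in\mathcal P$, such that*

$$E_p\hat V_{n+1}=\operatorname{Var}_p\hat V_n\qquad\text{for all } n\ge0,\ p\in\mathcal P.$$

Write $V_n(p)=E_p\hat V_n$. By Theorem 3.2 of the same work, the *sure interval* $[X-L_m,X+L_m]$, where

$$L_m=\lambda_1\sqrt{\hat V_1+\lambda_2\sqrt{\cdots+\lambda_{m-1}\sqrt{\hat V_{m-1}+\lambda_m\sqrt{V_m(p)}}}}, \tag{2}$$

contains $E_pX$ with probability at least $1-\sum_{i\le m}\lambda_i^{-2}$. This is informative only if every $\lambda_i\ge1$, which we assume.

### 2.3. The variance operator

Define

$$QF(S)=F(S)^2-\sum_{\substack{A,B\subset S\\A\cap B=\emptyset}}(-1)^{|S|-|A|-|B|}F(A)F(B). \tag{3}$$

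Expand $F(A)$ and $F(B)$ in the kernel. In the sum in (3), a disjoint pair $A',B'$ receives the coefficient $(1+1-1)^{|S|-|A'|-|B'|}=1$. Hence

$$QF(S)=\sum_{\substack{A,B\subset S\\A\cap B\ne\emptyset}}\tilde F(A)\tilde F(B). \tag{4}$$

This is the Poisson form of the usual unbiased variance estimator of a U-statistic. The next proposition is the standard completeness argument.

**Proposition 2.1.** *If $F$ is square integrable under $p$, then $E_pQF=\operatorname{Var}_pF$. If $X$ has an inferential sequence, then $\hat V_n=Q^nX$ a.e. for every $n$.*

**Proof** The sum in (3) is $F*F*J$ with $J(S)=(-1)^{|S|}$, and $\langle J\rangle_p=e^{-\|p\|}$. Its expectation is therefore $(E_pF)^2$.

It follows that $U=\hat V_{n+1}-Q\hat V_n$ has mean zero under every $p$. Take $p=t(1+\varepsilon g)$, with $g$ smooth and $\varepsilon$ small. The power series $\langle U\rangle_p$ in $t$ vanishes on an interval, so $\int_{I^k}U\,(1+\varepsilon g)^{\otimes k}=0$ for every $k$. The coefficient of $\varepsilon^k$ gives $\int_{I^k}Ug^{\otimes k}=0$. By symmetry, polarization and the Stone–Weierstrass theorem, $U=0$ a.e. Since $Q$ respects equality a.e., induction completes the proof. ∎

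### 2.4. Ramsey's theorem

We use its product form; see Graham, Rothschild and Spencer (1990, Chapter 5).

**Theorem 2.1.** (Product Ramsey theorem.) *Given $x\in\mathbb N^d$ and positive integers $r$ and $\ell$, there is an $M$ with the following property. Let $S_1,\dots,S_d$ have at least $M$ elements each. Colour with $\ell$ colours the tuples $(A_1,\dots,A_d)$ with $A_i\subset S_i$ and $|A_i|=x_i$. Then there are $r$-element sets $S_i'\subset S_i$ such that all such tuples with $A_i\subset S_i'$ have the same colour.*

## 3. Functions of Finitely Many Counts

For $z\in\mathbb C^d$ and $x\in\mathbb N^d$ put

$$|z|=\sum_j|z_j|,\qquad h(z)=\sum_j(|z_j|-\operatorname{Re}z_j),\qquad \pi_x(z)=\prod_je^{-z_j}\frac{z_j^{x_j}}{x_j!}.$$

In this section $\|\cdot\|$ is the Euclidean norm. For $G:\mathbb N^d\to\mathbb R$ let $E_zG=\sum_xG(x)\pi_x(z)$. When $z=\theta\in\mathbb R_+^d$, this is the expectation under independent Poisson counts with means $\theta_j$. In general,

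$$|E_zG|\le e^{h(z)}E_{(|z_1|,\dots,|z_d|)}|G|. \tag{5}$$

On functions of counts, (3) becomes, in multi-index notation,

$$QG(x)=G(x)^2-\sum_{a+b+e=x}(-1)^{|e|}\frac{x!}{a!\,b!\,e!}G(a)G(b), \tag{6}$$

and again $E_\theta QG=\operatorname{Var}_\theta G$ for square integrable $G$.

The following is in force throughout the section.

**Assumption G.** The functions $G_n:\mathbb N^d\to\mathbb R$ satisfy $G_{n+1}=QG_n\ge0$ for all $n\ge0$. For some $C$ and $\gamma\ge0$, we have $E_\theta G_0^2\le C(1+|\theta|)^{2\gamma}$ for all $\theta\in\mathbb R_+^d$.

### 3.1. Bounds for real means

**Proposition 3.1.** *There is an integer $\alpha\ge2$ such that, with $D_n=\alpha2^n$,*

$$E_\theta G_n^2\le(D_n+|\theta|)^{2D_n}\qquad\text{for all }n\ge0,\ \theta\in\mathbb R_+^d.$$

**Proof** Let $Z$ be Poisson with mean $\mu$, let $R\ge0$ and let $q\in\mathbb N$. Then

$$E(R+Z)^q\le(R+\mu+q)^q. \tag{7}$$

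This follows by induction on $q$ from $E(R+Z)^q=R\,E(R+Z)^{q-1}+\mu E(R+1+Z)^{q-1}$. Stirling's formula gives $e^{-k}k^k/k!\ge1/(k+2)$, so $\pi_x(x)\ge(2+|x|)^{-d}$.

Suppose that $E_\theta G_n^2\le(R_n+|\theta|)^{q_n}$ for all $\theta$, with $R_n\ge2$ and $q_n\in\mathbb N$. This is true for $n=0$. Since $G_{n+1}\ge0$, the choice $\theta=x$ gives

$$G_{n+1}(x)\,\pi_x(x)\le E_xG_{n+1}=\operatorname{Var}_xG_n\le(R_n+|x|)^{q_n}.$$

Thus $0\le G_{n+1}(x)\le(R_n+|x|)^{q_n+d}$. By (7), the supposition holds at $n+1$ with $q_{n+1}=2q_n+2d$ and $R_{n+1}=R_n+q_{n+1}$. Both sequences are $O(2^n)$. ∎

Consequently $g_n(z)=E_zG_n$ and $E_zG_n^2$ are entire. The identity

$$g_n(z)^2=E_zG_n^2-g_{n+1}(z) \tag{8}$$

holds on $\mathbb R_+^d$, and hence on $\mathbb C^d$. Apply (5) to both terms on its right side, using $G_{n+1}\ge0$ and $E_\theta G_{n+1}\le E_\theta G_n^2$. We obtain

$$|g_n(z)|^2\le2e^{h(z)}E_{(|z_1|,\dots,|z_d|)}G_n^2. \tag{9}$$

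### 3.2. Bounds for complex means

Squaring a bound of the form $e^{ch}$ doubles $c$. The next result shows that the mean of the square does better.

**Proposition 3.2.** *There is a constant $\kappa=\kappa(d)>0$ with the following property. Let $0<c\le1/2$, $D>0$ and $R\ge(D/c)^2$. If $|g_n(z)|\le A(R+|z|)^De^{ch(z)}$ on $\mathbb C^d$, then*

$$|E_zG_n^2|\le e^{\kappa c}A^2(R+|z|)^{2D}\exp\Big(\frac{2c}{1+c}\,h(z)\Big)\qquad\text{on }\mathbb C^d.$$

**Proof** Fix $z$, choose $u_j$ with $u_j^2=z_j$, and put $y=\operatorname{Im}u$. Then $h(z)=2\|y\|^2$. Let $\sigma=2c/(1+c)\in(0,1)$ and $s=-i\sigma y$. Let $\zeta$ have density $\pi^{-d}e^{-\|\zeta\|^2}$ on $\mathbb C^d$, and write $\mathsf E$ for expectation over $\zeta$. Define

$$z_j'=u_j(u_j+s_j+\zeta_j),\qquad z_j''=u_j(u_j+s_j+\bar\zeta_j),\qquad W=\exp\Big(-\sum_j\big[s_j(\zeta_j+\bar\zeta_j)+s_j^2\big]\Big).$$

We claim that

$$E_zG_n^2=\mathsf E\big[g_n(z')\,g_n(z'')\,W\big]. \tag{10}$$

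This is the Fock space formula for a Poisson second moment (Last and Penrose, 2011), written as an integral in the manner of Bargmann (1961) and with the contour shifted. We verify it directly.

In one coordinate $\mathsf Ee^{v\zeta+w\bar\zeta}=e^{vw}$. For $a,b\in\mathbb C$, therefore, $\mathsf E[e^{(a-1)z'+(b-1)z''}W]$ is the exponential of

$$(a+b-2)(u^2+us)-s^2+\big((a-1)u-s\big)\big((b-1)u-s\big)=(ab-1)z.$$

Multiply over the coordinates and compare coefficients of $a^xb^{x'}$. This gives $\mathsf E[\pi_x(z')\pi_{x'}(z'')W]=\delta_{xx'}\pi_x(z)$. Multiplying by $G_n(x)G_n(x')$ and summing yields (10). All the interchanges are justified, because the series of absolute values are at most $C'e^{C'\|\zeta\|}$ for some $C'$.

We now bound the integrand of (10). As $s$ is purely imaginary, $|W|=e^{\sigma^2\|y\|^2}$. For complex numbers $v$ and $w$ we have $|vw|-\operatorname{Re}(vw)\le\frac12|w-\bar v|^2$. Therefore

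$$h(z')+h(z'')\le\tfrac12\|i(2-\sigma)y+\zeta\|^2+\tfrac12\|i(2-\sigma)y+\bar\zeta\|^2=(2-\sigma)^2\|y\|^2+\|\zeta\|^2.$$

Since $\sigma^2+c(2-\sigma)^2=2\sigma$, we obtain

$$|W|\,e^{c(h(z')+h(z''))}\le e^{\sigma h(z)+c\|\zeta\|^2}.$$

Next, $|u_j+s_j|\le|u_j|$, so $|z'|$ and $|z''|$ are at most $|z|+\sqrt{|z|}\,\|\zeta\|$. Using $\sqrt{|z|}\le(R+|z|)/(2\sqrt R)$, we find

$$(R+|z'|)^D(R+|z''|)^D\le(R+|z|)^{2D}e^{D\|\zeta\|/\sqrt R}\le(R+|z|)^{2D}e^{c\|\zeta\|}.$$

Finally, since $2c\le1$, Jensen's inequality gives $\mathsf Ee^{c(\|\zeta\|+\|\zeta\|^2)}\le e^{\kappa c}$, where $\kappa=2\log\mathsf Ee^{(\|\zeta\|+\|\zeta\|^2)/2}<\infty$. ∎

### 3.3. Iteration of the bound

Through (8), Proposition 3.2 allows $c=1/k$ to be replaced by $1/(k+1)$ at the cost of a factor $e^{\kappa/k}$. The product of these factors grows only polynomially.

**Theorem 3.1.** *Under Assumption G, the function $g_0$ is a polynomial of degree at most $\gamma$.*

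**Proof** Fix $m\ge1$ and let $R=D_m^2$. For $0\le n\le m$ put $k_n=2^{m-n}+1$, and define

$$A_{n,k}=\sup_{z\in\mathbb C^d}|g_n(z)|\,(R+|z|)^{-D_n}e^{-h(z)/k}\quad(2\le k\le k_n),\qquad B_n=A_{n,k_n}.$$

By (9) and Proposition 3.1, $A_{n,2}^2\le2$. Let $K=2^{(\kappa+1)m}\ge2$. We prove that $B_n\le K$ by downward induction on $n$. The case $n=m$ holds because $k_m=2$.

Let $n<m$, assume $B_{n+1}\le K$, and let $2\le k<k_n$. Then $kD_n\le D_m=\sqrt R$, so Proposition 3.2 applies with $c=1/k$ and $D=D_n$. It gives

$$|E_zG_n^2|\le e^{\kappa/k}A_{n,k}^2(R+|z|)^{2D_n}e^{2h(z)/(k+1)}.$$

Since $D_{n+1}=2D_n$ and $k+1\le2k_{n+1}$, we also have

$$|g_{n+1}(z)|\le K(R+|z|)^{2D_n}e^{2h(z)/(k+1)}.$$

By (8), therefore,

$$A_{n,k+1}^2\le e^{\kappa/k}A_{n,k}^2+K.$$

There are at most $2^m-1$ steps from $k=2$ to $k=k_n$, and $\sum_{k=2}^{2^m}1/k\le m\log2$. Hence

$$B_n^2\le2^{\kappa m}\big(2+(2^m-1)K\big)\le K^2,$$

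which completes the induction.

Take $n=0$. For $|z|\le2^m$ we have $h(z)/k_0\le2$, and so

$$|g_0(z)|\le e^2\,2^{(\kappa+1)m}(\alpha^24^m+2^m)^\alpha.$$

As $m$ is arbitrary, $g_0$ has polynomial growth on $\mathbb C^d$. By Liouville's theorem it is a polynomial. On $\mathbb R_+^d$ it is $O((1+|\theta|)^\gamma)$, and a non-zero homogeneous polynomial cannot vanish on all of $\mathbb R_+^d$. So its degree is at most $\gamma$. ∎

## 4. Statistics of the Whole Trajectory

**Theorem 4.1.** (Necessary condition for an inferential sequence.) *Suppose that $X$ has an inferential sequence and that, for some $C$ and $\gamma\ge0$,*

$$E_pX^2\le C(1+\|p\|)^{2\gamma}\qquad\text{for all }p\in\mathcal P. \tag{11}$$

*Then $X$ is a polynomial statistic of order at most $\gamma$.*

By (7) and Jensen's inequality, (11) holds whenever $|X|\le C'(1+|N|)^\gamma$.

Conditioning on finitely many counts does not commute with $Q$, so we cannot reduce to Section 3 by averaging. Instead we select points on which all the $Q^nX$ are nearly functions of counts. This use of Ramsey's theorem follows the construction of spreading models by Brunel and Sucheston (1974).

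**Proof** Let $F_n=Q^nX$, defined everywhere by (3).

*Step 1: regular sets.* Call a finite set $S\subset I$ *regular* if $F_n(A)\ge0$ for all $n\ge1$ and $A\subset S$, and if

$$\sum_{A\subset S}X(A)^2\prod_{t\in A}q_t\le Ce^{|q|}(1+|q|)^{2\gamma}\qquad\text{for all }q\in\mathbb R_+^S. \tag{12}$$

Almost every $S$ is regular. The first property follows from Proposition 2.1. For the second, note that almost every $S$ lies in the interior of $I$ and is such that each non-empty $A\subset S$ is a Lebesgue point of $X^2$ on $I^{|A|}$. Apply (11) to

$$p=\sum_{t\in S}\frac{q_t}{2\varepsilon}\chi_{[t-\varepsilon,t+\varepsilon]}.$$

In (1), keep only the configurations with at most one point in each of these intervals. Letting $\varepsilon\to0$ gives (12).

Taking $q$ to be the indicator of $A$ in (12) bounds $|X(A)|$ in terms of $|A|$. So on subsets $A$ of regular sets, $|F_n(A)|$ has a bound depending only on $n$ and $|A|$, and $|\tilde X(A)|$ has a bound depending only on $|A|$. It remains to prove that $\tilde X=0$ a.e. on $d$-point sets, for each integer $d>\gamma$.

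*Step 2: large arrays.* Suppose this fails for some such $d$. Then for some $\delta>0$ the set $\mathcal B=\{t\in I^d:|\tilde X(\{t_1,\dots,t_d\})|\ge\delta\}$ has positive measure. Given $M$, the density theorem provides a cube $J_1\times\dots\times J_d$ in which $\mathcal B$ has relative measure greater than $1-M^{-d}$.

Draw $M$ independent uniform points in each $J_i$. By the union bound, with positive probability all the $M^d$ tuples formed by taking one point from each sample lie in $\mathcal B$. Almost surely the points are distinct and form a regular set. Thus there are disjoint $M$-point sets $S_1,\dots,S_d$ whose union is regular and for which $S_1\times\dots\times S_d\subset\mathcal B$.

*Step 3: passage to counts.* Say that $A\subset\bigcup_iS_i$ has *type* $x\in\mathbb N^d$ if $|A\cap S_i|=x_i$ for all $i$. Fix $r$. Colour each $A$ with $|A|\le r$ by the vector $(\lfloor rF_n(A)\rfloor)_{0\le n\le r}$. By Step 1, the number of colours has a bound independent of $M$.

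Take $M$ large and apply Theorem 2.1 successively to each type with $|x|\le r$. We obtain $r$-point sets $S_i'\subset S_i$ and numbers $G_n^{(r)}(x)$ such that

$$|F_n(A)-G_n^{(r)}(x)|\le1/r$$

whenever $n\le r$, $|x|\le r$ and $A\subset\bigcup_iS_i'$ has type $x$. For fixed $n$ and $x$ these numbers are bounded in $r$. Along a diagonal subsequence they converge, for all $n$ and $x$, to limits $G_n(x)$.

*Step 4: the contradiction.* Passing to the limit in (3) gives $G_{n+1}=QG_n$ in the sense of (6). Regularity gives $G_{n+1}\ge0$. In (12) take $q_t=\theta_i/r$ on $S_i'$ and $q_t=0$ elsewhere. The sets of type $x$ then have total weight $\prod_i\binom r{x_i}(\theta_i/r)^{x_i}$, which tends to $\theta^x/x!$. By Fatou's lemma, $E_\theta G_0^2\le C(1+|\theta|)^{2\gamma}$.

So Assumption G holds, and by Theorem 3.1 the polynomial $g_0$ has degree less than $d$. On the other hand,

$$\partial_1\cdots\partial_d\,g_0(0)=\sum_{x\in\{0,1\}^d}(-1)^{d-|x|}G_0(x)$$

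is a limit of values of $\tilde X$ at points of $\mathcal B$. Its modulus is thus at least $\delta$, a contradiction. ∎

**Theorem 4.2.** (Characterization of affine statistics.) *Suppose that $|X|\le C(1+|N|)^\gamma$ for some $C$ and some $0\le\gamma<2$. Then $X$ has an inferential sequence if and only if it is affine.*

**Proof** Necessity follows from Theorem 4.1. Sufficiency is the construction of de Miranda and Morettin (2006, Theorem 4.3). Since $\operatorname{Var}_p\int\varphi\,dN=\int\varphi^2p$, the statistics $\hat V_n=\int\varphi^{2^n}dN$ form a sequence for $a+\int\varphi\,dN$. ∎

## 5. Threshold Estimators

Let $\psi_\eta$ be finitely many bounded wavelets and let $\hat\beta_\eta=\int\psi_\eta\,dN$. Let $\mathcal T:\mathbb R\times\mathbb R_+\to[0,1]$ be Borel, with $\mathcal T(x,y)=1$ for $|x|\ge y$. For real numbers $a_\eta$, consider

$$X=\sum_\eta a_\eta\,\mathcal T(\hat\beta_\eta,\tau_\eta)\,\hat\beta_\eta. \tag{13}$$

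The choice $a_\eta=\psi_\eta(t)$ gives the thresholded estimate of the intensity at $t$. The levels $\tau_\eta\ge0$ may be any statistics with $\sup_{|S|=k}\tau_\eta(S)=o(k)$. This covers constant levels and the multiples $\lambda(\int\psi_\eta^2dN)^{1/2}$ of the estimated standard deviation.

**Theorem 5.1.** *The statistic (13) has an inferential sequence if and only if it equals the unthresholded statistic $\sum_\eta a_\eta\hat\beta_\eta$ a.e.*

**Proof** Sufficiency is contained in Theorem 4.2. For necessity, note that $|X|\le C|N|$. By Theorem 4.2, $X=\int\varphi\,dN$ a.e. for a bounded $\varphi$. Put $\varphi_0=\sum_\eta a_\eta\psi_\eta$.

The interval $I$ is a countable union of sets $B$ on which, for some $\delta=\delta(B)>0$, each $\psi_\eta$ is identically zero, or greater than $\delta$, or less than $-\delta$. For $k$ large and any $k$ points of $B$, each $\hat\beta_\eta$ is zero or satisfies $|\hat\beta_\eta|\ge k\delta\ge\tau_\eta$. Hence $\sum_{i\le k}(\varphi-\varphi_0)(t_i)=0$ a.e. on $B^k$. Integrating over $A^k$ for measurable $A\subset B$ shows that $\varphi=\varphi_0$ a.e. on $B$. ∎

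Theorem 5.6 of de Miranda and Morettin (2006) states an inferential sequence for the hard threshold estimator. Its levels involve the unknown variances, and its argument treats the set of retained coefficients as non-random. Theorem 5.1 shows that, once the levels are replaced by constants or by the estimates above, no choice of statistics $\hat V_n$ can serve unless the thresholding has no effect.

For a single Haar coefficient the obstruction already appears at the first term.

**Proposition 5.1.** *Let $\psi=a(\chi_{J_1}-\chi_{J_2})$, $a>0$, be a Haar wavelet supported in $I$, and let $X=\hat\beta\,\chi_{\{|\hat\beta|\ge\tau\}}$. Suppose that $\tau$ is a constant greater than $a$, or that $\tau=\lambda(\int\psi^2dN)^{1/2}$ with $\lambda>0$. Then $\operatorname{Var}_pX$ has no non-negative unbiased estimator, even a randomized one.*

**Proof** Restrict to intensities that are constant on $J_1$, constant on $J_2$, and zero elsewhere. The two counts are sufficient, and $X$ is a function $G_0$ of them. Conditioning the supposed estimator on the counts gives $G_1\ge0$ with $E_\theta G_1=\operatorname{Var}_\theta G_0$. Together with $|G_0(x)|\le a|x|$, this is all that (9) needs for $n=0$. Hence $|g_0(-t,w)|\le C(1+t)e^t$ for $t\ge0$ and $|w|=1$.

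Let $H(x,y)=a(x-y)-G_0(x,y)$. For fixed $y$ it vanishes when $x$ is large, so $P_y(v)=\sum_xH(x,y)v^x/x!$ is a polynomial. Moreover, uniformly in $|w|=1$,

$$\sum_yP_y(-t)\frac{w^y}{y!}=e^{w-t}\big(-a(t+w)-g_0(-t,w)\big)=O(1+t).$$

By Cauchy's estimate in $w$, every $P_y$ has degree at most one. But $H(y+1,y)=a$ for all large $y$, a contradiction. ∎

## 6. The Length of the Sure Intervals

In this section $X$ is any statistic with an inferential sequence, and no growth condition is imposed. Put

$$b_m(p)=V_m(p)^{2^{-m}},\qquad\Lambda_m=2^m/m.$$

As in Herschfeld's (1935) criterion for infinite radicals, the numbers $b_m$ control (2). Discarding the $\hat V_n$ gives the first of the inequalities

$$b_m(p)\le L_m\le\max\Big\{b_m(p),\ \max_{1\le n<m}\hat V_n^{2^{-n}}\Big\}\prod_{i\le m}(2\lambda_i)^{2^{1-i}}. \tag{14}$$

For the second, rescale so that the maximum is one, and use $1+y\le2y$ for $y\ge1$ under each root.

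**Proposition 6.1.** *Let $p_0\in\mathcal P$. There is a constant $C$, depending only on $\|p_0\|$, such that for $m\ge4$ and $0\le p\le\Lambda_mp_0$,*

$$E_p\big(X-X(\emptyset)\big)^2\le C(1+\|p\|)^2\,b_m(p_0)^2.$$

**Proof** We may assume that $X(\emptyset)=0$, so that $V_n(0)=0$ for all $n\ge0$. Let $\mu=\|p_0\|$ and $M_n(a)=\sup\{|V_n(p)|:0\le p\le ap_0\}$.

We first use the inequality of Chapman and Robbins (1951). Let $1\le a'\le a$, $q=a'p_0$ and $0\le p\le ap_0$. The likelihood ratio $\rho$ of $p$ to $q$ satisfies

$$E_q\rho^2=\exp\int_{\{q>0\}}\frac{(p-q)^2}{q}\le\exp(\mu a^2/a'),$$

and $V_n(p)-V_n(q)=\operatorname{Cov}_q(\hat V_n,\rho)$. Applying the Cauchy–Schwarz inequality both at $p$ and at the zero intensity gives

$$M_n(a)\le2\exp\big(\mu a^2/(2a')\big)\,V_{n+1}(a'p_0)^{1/2}. \tag{15}$$

Let $r$ be the integer with $m<2^r\le2m$, and put $l=m-r$. Then $2^l\ge\Lambda_m/2\ge2$. Set $a_j=\max\{1,2^{1-2^j}\Lambda_m\}$. We have $a_0=\Lambda_m$, $a_r=1$ and $a_j^2/a_{j+1}\le2\Lambda_m$. Use (15) with $(n,a,a')=(l+j,a_j,a_{j+1})$ for $j=0,\dots,r-1$. This gives $M_l(\Lambda_m)\le4e^{2\mu\Lambda_m}V_m(p_0)^{2^{-r}}$, and therefore

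$$M_l(\Lambda_m)^{2^{-l}}\le4e^{4\mu}b_m(p_0). \tag{16}$$

We next use the Cramér–Rao inequality. Fix $0\le p\le\Lambda_mp_0$ and let $U_n=\sup_{0\le t\le1}|V_n(tp)|$. By (1),

$$\Big|\frac d{dt}V_n(tp)\Big|=\frac1t\big|\operatorname{Cov}_{tp}(\hat V_n,|N|)\big|\le\Big(\frac{\|p\|\,V_{n+1}(tp)}t\Big)^{1/2}.$$

Integration from $t=0$ gives $U_n/\nu\le(U_{n+1}/\nu)^{1/2}$, where $\nu=4(1+\|p\|)$. Hence $U_n\le\nu U_l^{2^{n-l}}$ for $n=0,1$. Since $U_l\le M_l(\Lambda_m)$ and $E_pX^2\le U_0^2+U_1$, the result follows from (16). ∎

**Theorem 6.1.** (Growth of the successive variances.) *Let $X$ have an inferential sequence, and let $p_0\in\mathcal P$ be bounded away from zero.*

(i) *If $X$ is polynomial of order $d\ge1$, there are positive constants $c_1,c_2$ such that, for all large $m$,*

$$c_1(2^m/m)^{d-1}\le b_m(p_0)\le c_2(2^m/m)^{d-1}.$$

(ii) *If $X$ is not polynomial, then $b_m(p_0)\to\infty$, and*

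$$\limsup_{m\to\infty}\Big(\sup_{p\in\mathcal P,\ \|p\|=1}b_m(p)\Big)^{1/m}=\infty.$$

(iii) *Under $p_0$, if $X$ is not affine, then $L_m\to\infty$ on every trajectory. If $X$ is polynomial of order $d\ge1$ and $\sum_i2^{-i}\log\lambda_i<\infty$, then almost surely $L_m$ has exact order $(2^m/m)^{d-1}$.*

**Proof** We may assume that $X(\emptyset)=0$.

(i) By the polarization argument of Proposition 2.1, some $g\in\mathcal P$ has $\int_{I^d}\tilde Xg^{\otimes d}\ne0$. After rescaling, $g\le p_0$. Then $E_{tg}X=\langle\tilde X\rangle_{tg}$ is a polynomial of degree $d$ in $t$. Proposition 6.1 with $p=\Lambda_mg$ gives the lower bound.

For the upper bound, let $Y_0$ be the statistic whose kernel equals $\operatorname{ess\,sup}|\tilde X|$ on sets of $1,\dots,d$ points and vanishes otherwise. Let $Y_n=Q^nY_0$. By (4), the kernel of $QF$ at $S$ is the sum of $\tilde F(A)\tilde F(B)$ over intersecting pairs with $A\cup B=S$. By induction, $Y_n$ depends only on the number of points, has a non-negative kernel, and has order at most $d_n=(d-1)2^n+1$. Its kernel dominates that of $Q^nX$ in modulus a.e., so $\hat V_n\le Y_n$ a.e.

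Let $|S|=k\ge1$. The sum $\sum_{A\subset S,\,A\ni t}\tilde Y_n(A)$ is the same for all $t\in S$, and hence is at most $d_nY_n(S)/k$. By (4),

$$Y_{n+1}(S)\le\sum_{t\in S}\Big(\sum_{A\subset S,\,A\ni t}\tilde Y_n(A)\Big)^2\le k\,d_n^2\,\big(Y_n(S)/k\big)^2.$$

Iteration gives $(Y_n(S)/k)^{2^{-n}}\le(Y_0(S)/k)\prod_{j\ge0}d_j^{2^{-j}}\le Ck^{d-1}$. Therefore

$$\hat V_n\le C^{2^n}|N|^{d_n}\quad\text{a.e.} \tag{17}$$

Now use $x^D\le(D/(et))^De^{tx}$ with $t=\log(1+D)$. It yields

$$E_{p_0}|N|^D\le\big(e^{\|p_0\|}D/\log(1+D)\big)^D.$$

Taking $D=d_m$ and extracting the $2^m$-th root proves the upper bound.

(ii) Suppose that $b_m(p_0)$ is bounded along a subsequence. Every $p\in\mathcal P$ satisfies $p\le\Lambda_mp_0$ for large $m$. Proposition 6.1 then gives (11) with $\gamma=1$, and $X$ is affine by Theorem 4.1. This proves the first assertion.

Suppose next that $\sup_{\|p\|=1}b_m(p)\le2^{am}$ for all $m\ge m_0$, with $a\ge0$ and $m_0\ge4$. Given $p$ with $\|p\|>0$, let $m\ge m_0$ be the least integer with $\Lambda_m\ge\|p\|$. Since $\Lambda_j\ge2^{j/2}$ for $j\ge4$, we have $2^m\le C(1+\|p\|)^2$. Apply Proposition 6.1 with $p/\|p\|$ in place of $p_0$. It gives (11) with $\gamma=1+2a$, so $X$ is polynomial by Theorem 4.1. This proves the second assertion.

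(iii) Combine (i) and (ii) with (14). In the polynomial case, (17) gives $\sup_{n\ge1}\hat V_n^{2^{-n}}\le C|N|^d$ almost surely. ∎

## 7. Examples

We first show that Theorem 4.1 cannot be improved in the orders it allows or in the growth it assumes.

**Proposition 7.1.** *If $X$ has a non-negative kernel and $X\le C^{1+|N|}$, then $X$ has an inferential sequence. Consequently:*

(i) *The linear span of the statistics that have an inferential sequence and satisfy (11) for some $C$ and $\gamma$ is exactly the space of polynomial statistics.*

(ii) *If $\omega:\mathbb N\to[1,\infty)$ satisfies $\omega(k)/k^j\to\infty$ for every $j$, then some statistic of infinite order with $0\le X\le\omega(|N|)$ has an inferential sequence.*

**Proof** By (4), $Q$ preserves non-negativity of the kernel, and then $0\le QF\le F^2$. So all the $Q^nX$ are non-negative and square integrable.

For (i), use Theorem 4.1, and split a bounded kernel into its positive and negative parts. For (ii), take $X=\sum_{j\ge1}a_j\binom{|N|}j$, with $0<a_j\le1$ so small that $a_j\binom kj\le2^{-j}\omega(k)$ for all $k$. ∎

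Next, no finite part of the sequence suffices for Theorem 4.2.

**Proposition 7.2.** *For every $m$ there is a statistic $X$ of infinite order, with $0\le X\le1+|N|$, such that $QX,\dots,Q^mX$ are non-negative and square integrable.*

**Proof** We use functions of $x=|N|$, a Poisson count with mean $\theta$. For $0<a<1$ let $\mathcal E_a$ be the span of the bounded functions $x^jw^x$, with $j\in\mathbb N$ and $1-a\le w<1$. Their means form the span of the functions $\theta^je^{-v\theta}$ with $0<v\le a$.

Let $2a<1$, and let $H\in\mathcal E_a$ have mean $f(\theta)$. The variance of $x+H(x)$ is

$$\theta+2\theta f'(\theta)+E_\theta H^2-f(\theta)^2.$$

Hence $Q(x+H)-x$ lies in $\mathcal E_{2a}$, and it is the sum of a term linear in $H$ and a term quadratic in $H$.

Take $X=x+\varepsilon(1-a)^x$ with $2^ma<1$ and $0<\varepsilon\le1$. Its kernel on $k$-point sets, $k\ge2$, is $\varepsilon(-a)^k\ne0$. For $1\le n\le m$, the difference $Q^nX-x$ is a polynomial in $\varepsilon$, without constant term, whose coefficients are bounded functions of $x$. For small $\varepsilon$ we thus have $Q^nX\ge0$ at every $x\ge1$. At $x=0$ it vanishes by (3). ∎

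Finally, auxiliary randomization changes the problem, which is why Definition 2.2 excludes it.

**Proposition 7.3.** *Let $|F|\le C^{1+|N|}$. Assign the points of $N$ independently and uniformly to four groups $N_1,\dots,N_4$. Then the randomized estimator $X=\frac14\sum_iF(N_i)$ has an inferential sequence of randomized estimators.*

**Proof** The groups are independent and identically distributed. Put

$$W_1=\tfrac18\big(F(N_1)-F(N_2)\big)^2,\qquad W_2=\tfrac18\big(F(N_3)-F(N_4)\big)^2,$$

so that $E_pW_1=\operatorname{Var}_pX$. Let $\xi$ be an independent fair coin with values $0$ and $1$. For each $j\ge1$, the variable $\xi(W_1^j+W_2^j)$ has mean $E_pW_1^j$ and variance $E_pW_1^{2j}$. So $\hat V_n=\xi\big(W_1^{2^{n-1}}+W_2^{2^{n-1}}\big)$ has the required properties. ∎

## 8. Further Comments

The necessary conditions above apply to any model that contains the Poisson processes with intensities in $\mathcal P$. In particular they apply to the non-internally correlated processes of de Miranda and Morettin (2006).

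Theorems 4.2 and 5.1 also hold for smaller Poisson models. The proof of Proposition 2.1 uses only the intensities $t(1+\varepsilon g)$, with $g$ smooth, $\varepsilon$ small and $t$ in an interval. After that, the argument needs only the inequalities $Q^nX\ge0$ a.e. and the pointwise bound on $X$. It is therefore enough to require Definition 2.2 on a Hölder ball that has a positive constant in its interior.

Two questions are not settled here. We have not determined which polynomial statistics of order at least two, with kernels of both signs, have an inferential sequence. Also, for non-polynomial statistics, Theorem 6.1 gives faster than exponential growth only along a subsequence and in the worst case over intensities of mass one. At a fixed intensity it gives divergence without a rate.
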